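# A Short Proof of the Linear Convergence of NPGA for Decentralized Constraint-Coupled Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work revisits the nested primal-dual gradient algorithm (NPGA) of Li and Su and gives a short proof of its linear convergence. When the local costs are smooth, the extrapolated point of NPGA is an ordinary gradient step with a longer step-size, and the next iterate is an average of this point and the current one. Working with the extrapolated point removes the error terms caused by extrapolation, so the central estimate becomes the sum of three elementary inequalities. A variant of the argument covers nonsmooth local costs. All four convergence theorems of Li and Su follow, with step-size ranges at least as large and rates at least as good.

**Index Terms**—Constraint-coupled optimization, primal-dual gradient methods, extrapolation, linear convergence.

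## I. Introduction

Suppose that $n\ge2$ agents, communicating over a connected undirected graph, wish to solve

$$\min_{x_i\in\mathbb R^{d_i}}\ \sum_{i=1}^n\big(f_i(x_i)+g_i(x_i)\big)+h\Big(\sum_{i=1}^nA_ix_i\Big).\tag{P1}$$

Only agent $i$ knows the smooth cost $f_i$, the possibly nonsmooth cost $g_i$, and the matrix $A_i\in\mathbb R^{p\times d_i}$. Every agent knows the coupling function $h$.

Li and Su [1] introduced NPGA, a family of methods for (P1) indexed by three network matrices $B,C,D$ and an extrapolation parameter $\theta\ge0$. Their main result [1, Theorem 1] is an explicit linear rate when the $f_i$ are strongly convex, $g_i=0$, and $A=[A_1,\dots,A_n]$ has full row rank. Their Theorems 2 and 3 refine this result, and their Theorem 4 treats general $g_i$ with smooth $h$.

We address two questions:

(i) Can the main result be proved for every $\theta\ge0$ without estimating the terms created by extrapolation?

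(ii) Does the same approach work when $g_i\ne0$?

Concerning the first question, short proofs are available in narrower settings. Alghunaim and Sayed [2] analyze the centralized method with $\theta=0$ and an equality constraint, by weighting the squared primal and dual errors so that the cross terms cancel. The decentralized version in [3] corresponds to $\theta=0$ and $C=0$, and needs every $A_i$ to have full row rank. The dual consensus proximal algorithm [4] needs only full row rank of $A$, but it is one member of the NPGA family, with $\theta=1$. The concise operator-theoretic proofs in [5] concern centralized methods with $\theta=1$. The only proof we know for the whole family is that of [1, Appendices D and E]. Its length has two sources:

(i) The extrapolated point is split into $\mathbf x^{k+1}$ and $\theta(\mathbf x^{k+1}-\mathbf x^k)$, and the resulting cross terms are bounded one at a time.

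(ii) These bounds leave a positive term involving $C$, which a second lemma absorbs by maximizing a rational function of $\theta$.

Concerning the second question, the proof of [1, Theorem 4] reuses an estimate derived for $g_i=0$, which can fail otherwise (see Remark 5).

Our contributions are the following.

(i) We prove [1, Theorem 1] without splitting the extrapolated point. The central estimate, Lemma 5, uses the contraction of a gradient step, the bound $\mathbf I\le(\mathbf I-C)^{-1}$, and the convexity of the squared norm. Theorems 2 and 3 of [1] then take a few lines each.

(ii) The shorter proof gives better constants. For example, the primal factor $1-\alpha\mu(1-\alpha l(1+2\theta))$ becomes $1-\alpha\mu$, and [1, Theorem 3] extends from $\theta=0$ to all $\theta\ge0$.

(iii) We give a complete proof of [1, Theorem 4] and remove its restriction $\theta\le1$.

Several ingredients are borrowed. The cancellation of cross terms is from [2], [3]. The fixed point in Lemma 2 and the identity in Lemma 3 follow [1], [3], [6], and Lemma 4 is a case of [1, Lemma 4]. The comparison point in Appendix D is a standard device in the analysis of accelerated proximal gradient methods [7], [8]. All of these are proved below, and no result of [1] is assumed.

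## II. Preliminaries

*Notations:* For a symmetric matrix $M$, we write $\|x\|_M^2=x^\top Mx$, and $\eta_1(M)$ is its smallest eigenvalue. Matrix inequalities refer to the semidefinite order. The largest and the smallest nonzero singular values are $\overline\sigma(\cdot)$ and $\underline\sigma(\cdot)$. The all-ones vector is $\mathbf 1_n$, the Fenchel conjugate of $h$ is $h^*$, and $\operatorname{prox}_{t\psi}(x)=\arg\min_u\{\psi(u)+\|u-x\|^2/(2t)\}$.

We use three textbook facts [8], [9]. The third is needed only for Theorem 4.

**Lemma 1.** Let $\varphi$ be $\mu$-strongly convex and $l$-smooth, let $\psi$ be proper, closed and convex, and let $t>0$.

(i) If $t\le2/(l+\mu)$, then $x\mapsto x-t\nabla\varphi(x)$ is $(1-t\mu)$-Lipschitz.

(ii) If $\psi$ is $m$-strongly convex with $m\ge0$, then $\operatorname{prox}_{t\psi}$ is $(1+tm)^{-1}$-Lipschitz.

(iii) If $t\le1/l$ and $x^+=\operatorname{prox}_{t\psi}(x-t\nabla\varphi(x))$, then for every $u$,

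$$2t(\varphi+\psi)(x^+)+\|x^+-u\|^2\le2t(\varphi+\psi)(u)+(1-t\mu)\|x-u\|^2.$$

*Proof.* See Appendix A. ∎

## III. Algorithm Reformulation

Stack the $x_i$ into $\mathbf x$, and set $f(\mathbf x)=\sum_if_i(x_i)$ and $g(\mathbf x)=\sum_ig_i(x_i)$. The Lagrangian of (P1) is

$$\mathcal L(\mathbf x,\lambda)=f(\mathbf x)+g(\mathbf x)+\langle\lambda,A\mathbf x\rangle-h^*(\lambda).$$

**Assumption 1.** $\mathcal L$ has a saddle point $(\mathbf x^*,\lambda^*)$.

**Assumption 2.** Each $f_i$ is $\mu_i$-strongly convex and $l_i$-smooth, with $0<\mu_i\le l_i$. The functions $g_i$ and $h$ are proper, closed and convex.

Thus $f$ is $\mu$-strongly convex and $l$-smooth for $\mu=\min_i\mu_i$ and $l=\max_il_i$. The point $\mathbf x^*$ is the unique solution of (P1), and

$$-\nabla f(\mathbf x^*)-A^\top\lambda^*\in\partial g(\mathbf x^*),\qquad A\mathbf x^*\in\partial h^*(\lambda^*).\tag{1}$$

Each agent holds a copy $\lambda_i$ of the multiplier, and $\boldsymbol\lambda\in\mathbb R^{np}$ stacks these copies. Put $\mathbf A=\operatorname{diag}(A_1,\dots,A_n)$ and $\mathbf h^*(\boldsymbol\lambda)=\frac1n\sum_ih^*(\lambda_i)$. Note that $\mathbf A^\top(\mathbf 1_n\otimes\lambda)=A^\top\lambda$. For symmetric $B,C,D\in\mathbb R^{n\times n}$, let $\mathbf B,\mathbf C,\mathbf D$ be $B\otimes\mathbf I_p$, $C\otimes\mathbf I_p$, $D\otimes\mathbf I_p$. NPGA [1] is the iteration

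$$\begin{aligned}
\mathbf x^{k+1}&=\operatorname{prox}_{\alpha g}\big(\mathbf x^k-\alpha(\nabla f(\mathbf x^k)+\mathbf A^\top\boldsymbol\lambda^k)\big),\\
\hat{\mathbf x}^{k+1}&=\mathbf x^{k+1}+\theta(\mathbf x^{k+1}-\mathbf x^k),\\
\mathbf v^{k+1}&=(\mathbf I-\mathbf C)\boldsymbol\lambda^k-\mathbf B\mathbf y^k+\beta\mathbf A\hat{\mathbf x}^{k+1},\\
\mathbf y^{k+1}&=\mathbf y^k+\gamma\mathbf B\mathbf v^{k+1},\\
\boldsymbol\lambda^{k+1}&=\operatorname{prox}_{\beta\mathbf h^*}(\mathbf D\mathbf v^{k+1}).
\end{aligned}\tag{2}$$

Throughout, $\alpha,\beta,\gamma>0$, $\theta\ge0$ and $\mathbf y^0=0$, while $\mathbf x^0$ and $\boldsymbol\lambda^0$ are arbitrary. Define

$$\tau=(1+\theta)\alpha.$$

We read the second line of (2) backwards, as an average:

$$\mathbf x^{k+1}=\frac{\hat{\mathbf x}^{k+1}+\theta\mathbf x^k}{1+\theta}.\tag{3}$$

If $g=0$, the first two lines of (2) also give

$$\hat{\mathbf x}^{k+1}=\mathbf x^k-\tau\big(\nabla f(\mathbf x^k)+\mathbf A^\top\boldsymbol\lambda^k\big).\tag{4}$$

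**Remark 1.** The last three lines of (2) see the primal variable only through $\hat{\mathbf x}^{k+1}$. Hence, for $g=0$, one iteration of NPGA is an iteration *without extrapolation* with step-size $\tau$, followed by the average (3). This observation is the source of the simplification.

## IV. Convergence Analysis

We first set up the part of the argument that does not depend on $g$ or $h$.

**Assumption 3.** The symmetric matrices $B,C,D$ have the following properties:

(i) $\operatorname{Null}(B)=\operatorname{Span}(\mathbf 1_n)$ and $B^2\le\mathbf I$;

(ii) $C\mathbf 1_n=0$ and $0\le C<\mathbf I$;

(iii) $D$ is doubly stochastic, so that $\overline\sigma(D)\le1$.

The standing assumptions [1, Assumptions 1–4] imply our Assumptions 1–3.

**Lemma 2.** Under Assumptions 1–3, iteration (2) has a fixed point $(\mathbf x^*,\mathbf v^*,\mathbf y^*,\boldsymbol\lambda^*)$ with $\boldsymbol\lambda^*=\mathbf 1_n\otimes\lambda^*$ and $\mathbf y^*\in\operatorname{Col}(\mathbf B)$.

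*Proof.* See Appendix B. ∎

A tilde denotes the deviation from this fixed point, as in $\tilde{\mathbf x}^k=\mathbf x^k-\mathbf x^*$. We also write

$$\mathbf z^k=\hat{\mathbf x}^{k+1}-\mathbf x^*,\qquad\mathbf w^k=(\mathbf I-\mathbf C)\tilde{\boldsymbol\lambda}^k+\beta\mathbf A\mathbf z^k.$$

Subtracting the fixed-point equations from (2) gives

$$\begin{gathered}
\tilde{\mathbf v}^{k+1}+\mathbf B\tilde{\mathbf y}^k=\mathbf w^k,\qquad
\tilde{\mathbf y}^{k+1}=\tilde{\mathbf y}^k+\gamma\mathbf B\tilde{\mathbf v}^{k+1},\\
\tilde{\boldsymbol\lambda}^{k+1}=\operatorname{prox}_{\beta\mathbf h^*}(\mathbf D\mathbf v^{k+1})-\operatorname{prox}_{\beta\mathbf h^*}(\mathbf D\mathbf v^*).
\end{gathered}\tag{5}$$

By (3) and the convexity of $\|\cdot\|^2$,

$$(1+\theta)\|\tilde{\mathbf x}^{k+1}\|^2\le\|\mathbf z^k\|^2+\theta\|\tilde{\mathbf x}^k\|^2.\tag{6}$$

The next lemma disposes of the variable $\mathbf y$ for all four theorems.

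**Lemma 3.** Let Assumptions 1–3 hold and let $\gamma<1$. Suppose that numbers $P_k\ge0$ and constants $\delta_1,\delta_2<1$ satisfy

$$P_{k+1}+\frac\alpha\beta\|\mathbf w^k\|^2\le\delta_1P_k+\delta_2\frac\alpha\beta\|\tilde{\mathbf v}^k\|^2_{\mathbf I-\gamma\mathbf B^2}\qquad(k\ge1).\tag{7}$$

Then $P_k=\mathcal O(\delta^k)$, where $\delta=\max\{\delta_1,\delta_2,1-\gamma\underline\sigma^2(B)\}\in(0,1)$.

*Proof.* Let $N_k=\|\tilde{\mathbf v}^k\|^2_{\mathbf I-\gamma\mathbf B^2}+\gamma^{-1}\|\tilde{\mathbf y}^k\|^2$, a sum of two nonnegative terms. By (5),

$$\begin{aligned}
N_{k+1}&=\|\tilde{\mathbf v}^{k+1}\|^2+2\langle\tilde{\mathbf v}^{k+1},\mathbf B\tilde{\mathbf y}^k\rangle+\gamma^{-1}\|\tilde{\mathbf y}^k\|^2\\
&=\|\mathbf w^k\|^2-\|\mathbf B\tilde{\mathbf y}^k\|^2+\gamma^{-1}\|\tilde{\mathbf y}^k\|^2.
\end{aligned}$$

Since $\mathbf y^0=0$, we have $\tilde{\mathbf y}^k\in\operatorname{Col}(\mathbf B)$, and so $\|\mathbf B\tilde{\mathbf y}^k\|\ge\underline\sigma(B)\|\tilde{\mathbf y}^k\|$. With (7), this gives $P_{k+1}+\frac\alpha\beta N_{k+1}\le\delta\big(P_k+\frac\alpha\beta N_k\big)$. ∎

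### A. Case I: Smooth Local Costs and Full Row Rank

**Assumption 4.** Every $g_i$ vanishes, and $\operatorname{rank}A=p$.

The rank condition is used only in the following lemma.

**Lemma 4.** Let Assumptions 3 and 4 hold. If $S\ge0$ has $\operatorname{Null}(S)=\operatorname{Span}(\mathbf 1_n)$, $\mathbf M\in\{\mathbf I,\mathbf D\}$ and $t>0$, then $S\otimes\mathbf I_p+t\,\mathbf M\mathbf A\mathbf A^\top\mathbf M>0$.

*Proof.* See Appendix C. ∎

We come to the central estimate, which replaces Lemmas 5 and 6 of [1] when combined with Lemma 3. Set

$$G=\mathbf C+\tau\beta\mathbf A\mathbf A^\top.$$

**Lemma 5.** Let Assumptions 1–4 hold, and suppose that

$$\tau<\frac2{l+\mu},\qquad\beta\,\overline\sigma^2(\mathbf A)\le\mu\big(1-\overline\sigma(C)\big).\tag{8}$$

Then $\tau\mu<1$, and $P_k=(1-\tau\mu)\|\tilde{\mathbf x}^k\|^2$ satisfies

$$P_{k+1}+\frac\alpha\beta\|\mathbf w^k\|^2\le(1-\alpha\mu)P_k+\frac\alpha\beta\|\tilde{\boldsymbol\lambda}^k\|^2_{\mathbf I-G}.\tag{9}$$

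*Proof.* We have $\tau\mu<1$ because $\mu\le l$. By (1) and (4),

$$\mathbf z^k+\tau\mathbf A^\top\tilde{\boldsymbol\lambda}^k=\tilde{\mathbf x}^k-\tau\big(\nabla f(\mathbf x^k)-\nabla f(\mathbf x^*)\big).$$

Taking squared norms and using Lemma 1(i) gives

$$\|\mathbf z^k\|^2+2\tau\langle\tilde{\boldsymbol\lambda}^k,\mathbf A\mathbf z^k\rangle+\tau^2\|\mathbf A^\top\tilde{\boldsymbol\lambda}^k\|^2\le(1-\tau\mu)P_k.\tag{10}$$

Next, $\mathbf I\le(\mathbf I-\mathbf C)^{-1}$, and (8) implies $\beta\mathbf A^\top(\mathbf I-\mathbf C)^{-1}\mathbf A\le\mu\mathbf I$. Expanding the square therefore gives

$$\|\mathbf w^k\|^2\le\|\mathbf w^k\|^2_{(\mathbf I-\mathbf C)^{-1}}\le\|\tilde{\boldsymbol\lambda}^k\|^2_{\mathbf I-\mathbf C}+2\beta\langle\tilde{\boldsymbol\lambda}^k,\mathbf A\mathbf z^k\rangle+\beta\mu\|\mathbf z^k\|^2.\tag{11}$$

Add $\tau/\beta$ times (11) to (10). The inner products cancel, leaving

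$$(1-\tau\mu)\|\mathbf z^k\|^2+\frac\tau\beta\|\mathbf w^k\|^2\le(1-\tau\mu)P_k+\frac\tau\beta\|\tilde{\boldsymbol\lambda}^k\|^2_{\mathbf I-G}.$$

By (6), the first term is at least $(1+\theta)P_{k+1}-\theta P_k$. Moving $\theta P_k$ to the right and dividing by $1+\theta$ yields (9). ∎

The main theorem now follows under the same condition on $C$ as in [1].

**Assumption 5.** $\operatorname{Null}(C)=\operatorname{Span}(\mathbf 1_n)$.

**Theorem 1.** Let Assumptions 1–5 and (8) hold, and let $\gamma<\min\{1,\eta_1(G)/\overline\sigma^2(B)\}$. Then $\|\mathbf x^k-\mathbf x^*\|^2=\mathcal O(\delta^k)$ with

$$\delta=\max\Big\{1-\alpha\mu,\ \frac{1-\eta_1(G)}{1-\gamma\overline\sigma^2(B)},\ 1-\gamma\underline\sigma^2(B)\Big\}\in(0,1).$$

*Proof.* Lemma 4 gives $G>0$, and (8) gives $\overline\sigma(G)\le\overline\sigma(C)+\tau\mu(1-\overline\sigma(C))<1$. Hence $0<\eta_1(G)<1$. The proximal map in (5) is nonexpansive, so for $k\ge1$,

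$$\|\tilde{\boldsymbol\lambda}^k\|^2_{\mathbf I-G}\le\big(1-\eta_1(G)\big)\|\mathbf D\tilde{\mathbf v}^k\|^2.\tag{12}$$

Moreover, $\mathbf D^2\le\mathbf I\le(\mathbf I-\gamma\mathbf B^2)/(1-\gamma\overline\sigma^2(B))$. Thus (9) implies (7) with $\delta_1=1-\alpha\mu$ and $\delta_2=(1-\eta_1(G))/(1-\gamma\overline\sigma^2(B))$. The bound on $\gamma$ gives $\delta_2<1$, and Lemma 3 applies. ∎

**Remark 2.** Theorem 1 contains [1, Theorem 1] at full strength. Let $E=\mathbf A\mathbf A^\top+\mathbf C/(2\alpha\beta)$, which is positive definite by Lemma 4. That theorem assumes $\theta\ge0$ and

$$\alpha<\frac1{l(1+2\theta)},\qquad
\beta\le\frac{\mu}{\overline\sigma^2(\mathbf A)\big(\frac1{1-\overline\sigma(C)}+\theta\big)},\qquad
\gamma<\min\Big\{1,\frac{\alpha\beta\eta_1(E)}{\overline\sigma^2(B)}\Big\},$$

and its rate is

$$\max\Big\{1-\alpha\mu\big(1-\alpha l(1+2\theta)\big),\ \frac{1-\alpha\beta\eta_1(E)}{1-\gamma\overline\sigma^2(B)},\ 1-\gamma\underline\sigma^2(B)\Big\}.$$

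The bounds on $\alpha$ and $\beta$ imply (8), since $1/l\le2/(l+\mu)$. Also

$$G-\alpha\beta E=\tfrac12\mathbf C+\theta\alpha\beta\mathbf A\mathbf A^\top\ge0,$$

so $\eta_1(G)\ge\alpha\beta\eta_1(E)$. Hence our condition on $\gamma$ holds, and each entry of our $\delta$ is at most the corresponding entry above.

The two refinements in [1] only change how the last term of (9) is bounded.

**Assumption 6.** $D^2\le\mathbf I-B^2$.

**Theorem 2.** Let Assumptions 1–6 and (8) hold, and let $\gamma<1$. Then $\|\mathbf x^k-\mathbf x^*\|^2=\mathcal O(\delta^k)$ with

$$\delta=\max\{1-\alpha\mu,\ 1-\eta_1(G),\ 1-\gamma\underline\sigma^2(B)\}\in(0,1).$$

*Proof.* The bounds $0<\eta_1(G)<1$ and (12) do not depend on $\gamma$. Now $\mathbf D^2\le\mathbf I-\gamma\mathbf B^2$, so (9) implies (7) with $\delta_1=1-\alpha\mu$ and $\delta_2=1-\eta_1(G)$. Apply Lemma 3. ∎

For an equality constraint, Assumption 5 can be dropped.

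**Assumption 7.** $h$ is the indicator function of a point $b\in\mathbb R^p$, and $D(\mathbf I-C)D\le\mathbf I-B^2$.

**Theorem 3.** Let Assumptions 1–4, Assumption 7 and (8) hold, and let $\gamma<1$. Put $H=(1-\gamma)\mathbf B^2+\tau\beta\mathbf D\mathbf A\mathbf A^\top\mathbf D$. Then $\|\mathbf x^k-\mathbf x^*\|^2=\mathcal O(\delta^k)$ with

$$\delta=\max\{1-\alpha\mu,\ 1-\eta_1(H),\ 1-\gamma\underline\sigma^2(B)\}\in(0,1).$$

*Proof.* Since $h^*$ is linear, the proximal map in (5) is a translation. Hence $\tilde{\boldsymbol\lambda}^k=\mathbf D\tilde{\mathbf v}^k$ for $k\ge1$. Lemma 4 gives $\eta_1(H)>0$, so $H\ge\eta_1(H)(\mathbf I-\gamma\mathbf B^2)$. By Assumption 7,

$$\mathbf D(\mathbf I-G)\mathbf D\le\mathbf I-\gamma\mathbf B^2-H\le\big(1-\eta_1(H)\big)(\mathbf I-\gamma\mathbf B^2).$$

Thus (9) implies (7) with $\delta_1=1-\alpha\mu$ and $\delta_2=1-\eta_1(H)$. Apply Lemma 3. ∎

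**Remark 3.** Theorem 2 of [1] uses the bounds on $\alpha,\beta$ in Remark 2, allows any $\gamma<1$, and replaces the middle entry of the rate by $1-\alpha\beta\eta_1(E)$. It follows from our Theorem 2 by the same comparison. Theorem 3 of [1] is the case $\theta=0$, $\alpha<1/l$ of our Theorem 3, with the larger first entry $1-\alpha\mu(1-\alpha l)$. The matrix called $F$ there equals $H/(\alpha\beta)$.

### B. Case II: Smooth Coupling Function

**Assumption 8.** $h$ is differentiable with an $l_h$-Lipschitz gradient, where $l_h>0$.

We now allow general $g_i$ and any rank of $A$. Identity (4) is no longer available, but Lemma 1(iii) supplies a substitute for (10) with the same cross term.

**Theorem 4.** Let Assumptions 1–3 and 8 hold, put $q=1+\beta/(nl_h)$, and suppose that

$$\alpha\le\frac1l,\qquad
(1+\theta)\beta\,\overline\sigma^2(\mathbf A)\le\mu\Big(1-\frac{\overline\sigma(C)}2\Big),\qquad
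\gamma<\min\Big\{1,\frac{q^2-1}{q^2\overline\sigma^2(B)}\Big\}.\tag{13}$$

Then $\|\mathbf x^k-\mathbf x^*\|^2=\mathcal O(\delta^k)$ with

$$\delta=\max\Big\{1-\frac{\alpha\mu}{1+\theta\alpha\mu},\ \frac1{q^2(1-\gamma\overline\sigma^2(B))},\ 1-\gamma\underline\sigma^2(B)\Big\}\in(0,1).$$

*Proof.* See Appendix D. ∎

**Remark 4.** Theorem 4 of [1] assumes $\theta\le1$, $\alpha<1/\max\{2\theta l^2/\mu,\,2l-\mu\}$, the bound on $\beta$ in Remark 2, and the bound on $\gamma$ in (13). These conditions imply (13). Indeed, $2l-\mu\ge l$, and with $c=\overline\sigma(C)$,

$$\Big(\frac1{1-c}+\theta\Big)\Big(1-\frac c2\Big)-(1+\theta)=\frac c2\Big(\frac1{1-c}-\theta\Big)\ge0.$$

The rate in [1] differs from ours only in its first entry, $1-\alpha(\mu-2\theta\alpha l^2)$. Ours is no larger, because

$$1-\frac{\alpha\mu}{1+\theta\alpha\mu}\le1-\alpha\mu+\theta\alpha^2\mu^2\le1-\alpha(\mu-2\theta\alpha l^2).$$

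**Remark 5.** For $\theta>0$, the proof in [1, Appendix F] relies on the estimate

$$\begin{aligned}
2\alpha\langle\mathbf A^\top(\mathbf I-\mathbf C)\tilde{\boldsymbol\lambda}^k,\mathbf x^{k+1}-\mathbf x^k\rangle\le{}&2\alpha^2\|\mathbf A^\top\mathbf C\tilde{\boldsymbol\lambda}^k\|^2+2\alpha^2\|\nabla f(\mathbf x^k)-\nabla f(\mathbf x^*)\|^2\\
&-\|\mathbf x^{k+1}-\mathbf x^k\|^2,
\end{aligned}$$

obtained in [1, Appendix D] for $g=0$. To see that it can fail for $g\ne0$, take $f=\frac12\|\cdot\|^2$, $g=\|\cdot\|_1$ and $h=\frac12\|\cdot\|^2$, so that the saddle point is the origin. If $\alpha=\frac14$, $\boldsymbol\lambda^0=0$ and $0<\|\mathbf x^0\|_\infty\le\frac14$, then $\mathbf x^1=0$ and the estimate reads $0\le-\frac78\|\mathbf x^0\|^2$. Our proof avoids this estimate, and Remark 4 shows that the theorem stated in [1] is correct.

## V. Conclusion

We have given a short proof of the linear convergence of NPGA. The analysis is carried out at the extrapolated point, where the primal and dual cross terms cancel exactly, and convexity then transfers the estimate to the next iterate. This recovers the four theorems of [1] for their full parameter ranges and improves their constants. We have not examined whether the step-size ranges (8) and (13) are sharp.

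## Appendix A

*Proof of Lemma 1.* (i) Let $e=x-x'$ and $r=\nabla\varphi(x)-\nabla\varphi(x')$. By [9, Theorem 2.1.12], $(l+\mu)\langle r,e\rangle\ge l\mu\|e\|^2+\|r\|^2$. Strong convexity gives $\|r\|\ge\mu\|e\|$. Hence

$$\|e-tr\|^2\le\Big(1-\frac{2tl\mu}{l+\mu}\Big)\|e\|^2-t\Big(\frac2{l+\mu}-t\Big)\|r\|^2\le(1-t\mu)^2\|e\|^2.$$

(ii) Let $u,u'$ be the proximal points of $x,x'$. Strong monotonicity of $\partial\psi$ gives $\langle x-x',u-u'\rangle\ge(1+tm)\|u-u'\|^2$. Now apply the Cauchy–Schwarz inequality.

(iii) The point $x^+$ minimizes the $(1/t)$-strongly convex function

$$Q(u)=\varphi(x)+\langle\nabla\varphi(x),u-x\rangle+\frac1{2t}\|u-x\|^2+\psi(u),$$

so $Q(x^+)+\frac1{2t}\|x^+-u\|^2\le Q(u)$. Smoothness and $t\le1/l$ give $(\varphi+\psi)(x^+)\le Q(x^+)$. Strong convexity gives $Q(u)\le(\varphi+\psi)(u)+\frac{1-t\mu}{2t}\|x-u\|^2$. Chaining these three inequalities proves the claim. ∎

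## Appendix B

*Proof of Lemma 2.* Set $\boldsymbol\lambda^*=\mathbf 1_n\otimes\lambda^*$ and $\mathbf v^*=\mathbf 1_n\otimes(\lambda^*+\frac\beta nA\mathbf x^*)$. Then $\mathbf B\mathbf v^*=0$, $\mathbf C\boldsymbol\lambda^*=0$ and $\mathbf D\mathbf v^*=\mathbf v^*$. The two inclusions in (1) are the fixed-point conditions for the two proximal steps in (2), and the extrapolated point equals $\mathbf x^*$.

It remains to satisfy the third line of (2). The $n$ blocks of $\boldsymbol\lambda^*-\mathbf v^*+\beta\mathbf A\mathbf x^*$ sum to zero, so this vector lies in $\operatorname{Null}(\mathbf B)^\perp=\operatorname{Col}(\mathbf B)$. Since $\mathbf B$ is symmetric, the vector equals $\mathbf B\mathbf y^*$ for some $\mathbf y^*\in\operatorname{Col}(\mathbf B)$. ∎

## Appendix C

*Proof of Lemma 4.* Both summands are positive semidefinite. Suppose that both quadratic forms vanish at $\mathbf u$. The first forces $\mathbf u=\mathbf 1_n\otimes u$ for some $u\in\mathbb R^p$, so $\mathbf M\mathbf u=\mathbf u$. The second then gives $0=\mathbf A^\top\mathbf u=A^\top u$. Since $\operatorname{rank}A=p$, we get $u=0$. ∎

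## Appendix D

*Proof of Theorem 4.* Let $\Phi(\mathbf x)=\mathcal L(\mathbf x,\lambda^*)-\mathcal L(\mathbf x^*,\lambda^*)$ and $\Phi_k=\Phi(\mathbf x^k)$, which is finite for $k\ge1$. The function $\Phi$ is $\mu$-strongly convex with minimum $0$ at $\mathbf x^*$, so $\mu\|\tilde{\mathbf x}^k\|^2\le2\Phi_k$. Define

$$P_k=2\tau\Phi_k+(1-\alpha\mu)\|\tilde{\mathbf x}^k\|^2.$$

Since $\alpha\mu\le1$ and $\tau\mu+1-\alpha\mu=1+\theta\alpha\mu$,

$$\|\tilde{\mathbf x}^k\|^2\le P_k\le\frac{2(1+\theta\alpha\mu)}\mu\Phi_k.\tag{14}$$

Fix $k\ge1$. Apply Lemma 1(iii) with $t=\alpha$, $\varphi=f+\langle\boldsymbol\lambda^k,\mathbf A\,\cdot\rangle$ and $\psi=g$, at the point

$$\mathbf u=\frac{\mathbf x^*+\theta\mathbf x^k}{1+\theta}.$$

Up to an additive constant, $\varphi+\psi=\Phi+\langle\tilde{\boldsymbol\lambda}^k,\mathbf A\,\cdot\rangle$. Furthermore,

$$(1+\theta)(\mathbf x^{k+1}-\mathbf u)=\mathbf z^k,\qquad(1+\theta)(\mathbf x^k-\mathbf u)=\tilde{\mathbf x}^k,\qquad(1+\theta)\Phi(\mathbf u)\le\theta\Phi_k,$$

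the last by convexity. Multiplying the inequality of Lemma 1(iii) by $(1+\theta)^2$ gives the counterpart of (10):

$$2\tau(1+\theta)\Phi_{k+1}+\|\mathbf z^k\|^2+2\tau\langle\tilde{\boldsymbol\lambda}^k,\mathbf A\mathbf z^k\rangle\le2\tau\theta\Phi_k+(1-\alpha\mu)\|\tilde{\mathbf x}^k\|^2.\tag{15}$$

For real $a,s$ and $0\le c<1$, the Cauchy–Schwarz inequality with weights $1-c/2$ and $c/2$ gives $(s-ca)^2\le s^2/(1-c/2)+2ca^2$. Equivalently,

$$\big((1-c)a+s\big)^2\le a^2+2as+\frac{s^2}{1-c/2}.$$

Apply this in an orthonormal eigenbasis of $\mathbf C$, with $c$ the eigenvalue and $a,s$ the coordinates of $\tilde{\boldsymbol\lambda}^k$ and $\beta\mathbf A\mathbf z^k$. Summing and using (13) gives the counterpart of (11):

$$\|\mathbf w^k\|^2\le\|\tilde{\boldsymbol\lambda}^k\|^2+2\beta\langle\tilde{\boldsymbol\lambda}^k,\mathbf A\mathbf z^k\rangle+\frac{\beta\mu}{1+\theta}\|\mathbf z^k\|^2.\tag{16}$$

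Adding $\tau/\beta$ times (16) to (15) cancels the inner products:

$$2\tau(1+\theta)\Phi_{k+1}+(1-\alpha\mu)\|\mathbf z^k\|^2+\frac\tau\beta\|\mathbf w^k\|^2\le2\tau\theta\Phi_k+(1-\alpha\mu)\|\tilde{\mathbf x}^k\|^2+\frac\tau\beta\|\tilde{\boldsymbol\lambda}^k\|^2.$$

Bounding $\|\mathbf z^k\|^2$ from below by (6) and dividing by $1+\theta$, we obtain

$$P_{k+1}+\frac\alpha\beta\|\mathbf w^k\|^2\le P_k-2\alpha\Phi_k+\frac\alpha\beta\|\tilde{\boldsymbol\lambda}^k\|^2.$$

By (14), $P_k-2\alpha\Phi_k\le\delta_1P_k$ with $\delta_1=1-\alpha\mu/(1+\theta\alpha\mu)$.

Finally, the conjugate of a convex $l_h$-smooth function is $(1/l_h)$-strongly convex [8, Theorem 5.26]. Thus $\mathbf h^*$ is $1/(nl_h)$-strongly convex, and (5) with Lemma 1(ii) gives

$$\|\tilde{\boldsymbol\lambda}^k\|^2\le q^{-2}\|\tilde{\mathbf v}^k\|^2\le\delta_2\|\tilde{\mathbf v}^k\|^2_{\mathbf I-\gamma\mathbf B^2},\qquad\delta_2=\frac1{q^2(1-\gamma\overline\sigma^2(B))}.$$

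Here $\delta_2<1$ by (13). So (7) holds, and the theorem follows from Lemma 3 and the lower bound in (14). ∎
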